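# Heterogeneous Distributed Average Tracking of Arbitrary Reference Inputs Without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed average tracking for physical agents with unknown nonlinear dynamics of different orders, including mixed teams of single-integrator, double-integrator and Euler–Lagrange agents. Two continuous, memoryless algorithms are given. Neither uses communication, relative velocities, derivatives of the reference inputs, or global knowledge of the graph. On connected undirected graphs, the first algorithm tracks the average of arbitrary locally Lipschitz reference inputs at any chosen rate. Its error bound does not depend on the reference inputs, the dynamics or the initial states. The second algorithm covers weight-balanced directed graphs under a growth condition on the differences between the reference inputs. For regular data, the control inputs of both algorithms converge to the feedforward inputs that generate the average exactly. An example and a discussion of the hypotheses close the paper.

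## I. Introduction

Sensor fusion, formation control and distributed optimization often require a network to follow the mean of signals held by different agents [1]. In distributed average tracking, every agent has one time-varying reference input and must follow the mean of all of them while interacting only with its neighbors.

Linear estimators leave a residual error in general [2], also on weight-balanced directed graphs [3]. They are exact when a model of the reference inputs is known [4]. Nonlinear estimators admit more signals. Signum coupling is exact under a known derivative bound [5], and adaptive gains remove the need to know such bounds [6]. The high-order protocol in [7] also recovers derivatives of the average, under a known bound on a combination of the reference disagreements and their derivatives. Prescribed transients are obtained in [8].

For physical agents, the dynamics and the available measurements also matter. Euler–Lagrange agents are treated in [9], for reference inputs with steady states or bounded derivatives. An algorithm without communication or relative velocities is proposed in [10], for double integrators and known bounds on the reference inputs and their first two derivatives. In [11], second-order agents with unknown Lipschitz-like terms follow unconstrained reference inputs, but neighbors exchange filter variables.

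Rahili and Ren [12] considered teams that mix single-integrator, double-integrator and Euler–Lagrange agents. Their first algorithm uses neighbors' positions only and needs known bounds on the reference inputs and their velocities. Their second algorithm uses communicated filters. Both use reference derivatives and Euler–Lagrange regressors, and the authors regard boundedness of the reference inputs as unavoidable once an Euler–Lagrange agent is present.

The closest technique is the edge-wise funnel coupling of Lee, Berger, Trenn and Shim [13]. It synchronizes heterogeneous agents from relative outputs without global information, and it can be used for average tracking if each agent feeds its reference velocity forward. It is restricted to relative degree one with known input matrices, and it prescribes the differences between agents rather than the tracking error.

In this paper, communication and the bounds on the reference inputs are removed together, for unknown nonlinear agents of arbitrary and different orders. On a fixed connected undirected graph with $N$ agents and unit weights, every agent is within
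$$\frac{N-1}{\gamma(t)}+\frac1{\gamma(t)^3}$$
of the average at every time $t>0$, where the designer chooses the function $\gamma$. To our knowledge, tracking of unrestricted reference inputs without communication was not previously available even for double integrators. Switching and directed graphs are treated next. Finally, we show that the control inputs remain bounded for bounded regular data, although the gains diverge, and that they converge to the ideal inputs. The agents do need a common clock.

Several ingredients come from earlier work. Error-dependent gains with an initially infinite funnel are due to Ilchmann, Ryan and Sangwin [14]. The cascade that avoids differentiating virtual controls is due to Bechlioulis and Rovithakis [15]. Vanishing funnels for a single plant of arbitrary order appear in [16], where derivatives of the reference are used. Barriers on edges come from [13], and time-varying barrier costs are used in [17]. The new step is to place the edge barriers *inside an algebraic error variable*, which is then regulated by a second barrier.

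## II. Notations and Preliminaries

The Euclidean norm is $\|\cdot\|$, the Kronecker product is $\otimes$, and $\mathbf 1$ is the vector of ones. The open unit ball of $\mathbb R^p$ is $\mathbb B$.

A graph on $\{1,\dots,N\}$, $N\ge2$, has weights $a_{ij}\ge0$ with $a_{ii}=0$. Agent $i$ senses agent $j$ when $a_{ij}>0$. The graph is *undirected* if $a_{ij}=a_{ji}$, and *weight-balanced* if $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$. The *diameter* $d$ of a connected undirected graph is measured with edge lengths $1/a_{ij}$.

The Laplacian $L$ acts on stacked vectors in $\mathbb R^{Np}$ by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. Let $\mathcal C=\{\mathbf 1\otimes\xi:\xi\in\mathbb R^p\}$, and let $\lambda_2$ be the minimum of $\xi^TL\xi$ over unit vectors $\xi\in\mathcal C^\perp$.

**Lemma 2.1** [18]. *For a weight-balanced graph, $L$ vanishes on $\mathcal C$ and maps $\mathcal C^\perp$ into itself, and $\lambda_2\ge0$. If the graph is also strongly connected, then $\lambda_2>0$.*

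**Lemma 2.2.** *Let $F_{ij}=\omega_{ij}(x_i-x_j)$ with $\omega_{ij}=\omega_{ji}\ge0$, and let $b_i=x_i+\sum_jF_{ij}$. Then $\|x\|\le\|b\|$ and $\|F_{ij}\|\le\sqrt N\|b\|$ for all $i,j$.*

*Proof.* We have $b=(I+L_\omega)x$ with $L_\omega$ symmetric positive semidefinite. Hence $\|x\|\le\|b\|$ and $\|b-x\|\le\|b\|$.

Suppose $x_i\ne x_j$. Put $\xi=(x_i-x_j)/\|x_i-x_j\|$ and $S=\{k:\xi^Tx_k\ge\xi^Tx_i\}$, so that $i\in S$ and $j\notin S$. Terms internal to $S$ cancel, and therefore
$$\sum_{k\in S}\xi^T(b_k-x_k)=\sum_{k\in S,\,l\notin S}\xi^TF_{kl}.$$
All terms on the right are nonnegative, and one of them equals $\|F_{ij}\|$. The left side is at most $\sqrt N\|b\|$. ∎

Define $\phi:\mathbb B\to\mathbb R^p$ by
$$\phi(z)=\sigma(\|z\|)z,\qquad 
\sigma(\tau)=\begin{cases}1,&0\le\tau\le\frac12,\\[2pt] \dfrac1{4\tau(1-\tau)},&\frac12<\tau<1.\end{cases}\tag{1}$$
The function $\sigma$ is $C^1$ and nondecreasing. Thus $\phi$ is odd and $C^1$, and its Jacobian $\phi'$ is even, symmetric and positive definite. Moreover, $\phi=\nabla\Psi$ for $\Psi(z)=\int_0^{\|z\|}\tau\sigma(\tau)\,d\tau$, and
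$$\tfrac12\|z\|^2\le\Psi(z)\le\|\phi(z)\|^2.\tag{2}$$
Both $\Psi(z)$ and $\|\phi(z)\|$ tend to infinity as $\|z\|\to1$.

**Lemma 2.3.** *Let $z_1,\dots,z_k:[t_0,T)\to\mathbb B$ be locally Lipschitz. Let $z$ and $y$ be the stacks of the $z_l$ and the $\phi(z_l)$. Suppose that almost everywhere*
$$\dot z=-A(t)y+h(t),\qquad y^TAy\ge\alpha(t)\|y\|^2,\qquad\|h\|\le\alpha(t)\beta(t),$$
*where $\inf\alpha>0$. If $\beta$ is bounded, then every $z_l$ stays in a compact subset of $\mathbb B$. If $T=\infty$ and $\beta\to0$, then $z\to0$.*

*Proof.* By (2), the function $V=\sum_l\Psi(z_l)$ satisfies
$$\dot V\le-\alpha\|y\|^2+\alpha\beta\|y\|\le-\tfrac\alpha2(\|y\|^2-\beta^2)\le-\tfrac\alpha2(V-\beta^2).$$
Hence $V\le\max\{V(t_0),\sup\beta^2\}$ in the first case, and $V\to0$ in the second. ∎

## III. Problem Statement

Agent $i$ has position $x_i\in\mathbb R^p$, order $n_i\ge1$, and dynamics
$$x_i^{(n_i)}=f_i(t,X_i)+G_i(t,X_i)u_i,\qquad X_i=(x_i,\dot x_i,\dots,x_i^{(n_i-1)}).\tag{3}$$
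The functions $f_i$ and $G_i$ are not available to the controller.

**Assumption 3.1.** The functions $f_i$ and $G_i$ are continuous, and $G_i+G_i^T$ is positive definite at every point. If $n_i=1$, then $G_i=I$.

Single and double integrators satisfy this assumption. So does every Euler–Lagrange agent $M_i(x_i)\ddot x_i+C_i(x_i,\dot x_i)\dot x_i+g_i(x_i)=u_i$ with continuous coefficients and positive definite inertia. No growth bound or linear parametrization is required.

Agent $i$ has a reference input $r_i(t)\in\mathbb R^p$. We write $x$ and $r$ for the stacked positions and reference inputs.

**Assumption 3.2.** The reference inputs $r_i(t)$ and the weights $a_{ij}(t)$ are locally Lipschitz on $[0,\infty)$.

The objective is
$$\lim_{t\to\infty}\|x_i(t)-\bar r(t)\|=0\ \text{ for all } i,\qquad\bar r=\frac1N\sum_{j=1}^Nr_j.\tag{4}$$
Agent $i$ may use the time, its own weights, the difference $x_i-r_i$, its own derivatives $\dot x_i,\dots,x_i^{(n_i-1)}$, and the relative positions $x_i-x_j$ of its neighbors.

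### A. Distributed Average Tracking of Arbitrary Reference Inputs Using Neighbors' Positions

Choose a $C^1$ function $\gamma$ with $\gamma(0)=0$ and $\gamma(t)>0$ for $t>0$. Put $c_m=\gamma^{3^m}$ for $m\ge1$. Agent $i$ forms the error variable
$$s_{i,1}=x_i-r_i+\gamma\sum_{j=1}^N\phi(z_{ij}),\qquad z_{ij}=\gamma a_{ij}(x_i-x_j),\tag{5}$$
and applies
$$\begin{aligned}
\nu_{i,m}&=-c_m\phi(c_ms_{i,m}),&&1\le m\le n_i,\\
s_{i,m+1}&=x_i^{(m)}-\nu_{i,m},&&1\le m<n_i,\\
u_i&=\nu_{i,n_i}.
\end{aligned}\tag{6}$$
We call $m$ the *level*. Double-integrator and Euler–Lagrange agents use the same two-level controller.

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold, and let the graph be undirected at all times. For every initial state, system (3) under (5)–(6) has a solution. Every maximal solution is defined on $[0,\infty)$ and has continuous control inputs. At every $t>0$ at which the graph is connected,*
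$$\|x_i(t)-\bar r(t)\|<\frac{d(t)}{\gamma(t)}+\frac1{\gamma(t)^3},\qquad i=1,\dots,N.\tag{7}$$
*In particular, (4) holds on every fixed connected graph if $\gamma\to\infty$.*

*Proof.* Let $\mathcal D$ be the set of points $(t,X_1,\dots,X_N)$, $t\ge0$, at which all arguments of $\phi$ in (5)–(6) lie in $\mathbb B$. This set is relatively open, and the closed-loop vector field is continuous on it. Since $\gamma(0)=0$, it contains every initial state. Peano's theorem gives a solution.

Take a maximal solution on $[0,T)$. For $1\le m\le n_i$,
$$x_i^{(m)}=\Gamma_{i,m}\nu_{i,m}+\delta_{i,m},\qquad
(\Gamma_{i,m},\delta_{i,m})=\begin{cases}(I,\,s_{i,m+1}),&m<n_i,\\(G_i,\,f_i),&m=n_i.\end{cases}\tag{8}$$
Consequently,
$$\dot s_{i,m}=\Gamma_{i,m}\nu_{i,m}+\delta_{i,m}-\dot\nu_{i,m-1},\qquad2\le m\le n_i.\tag{9}$$
Let $s_1,\nu_1,\delta_1$ be the stacked first-level variables. Since $\Gamma_{i,1}=I$ for every agent, $\dot x=\nu_1+\delta_1$.

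Suppose $T<\infty$, and fix $t_0\in(0,T)$. In the next three steps, "bounded" means essentially bounded on $[t_0,T)$. The functions $\gamma,1/\gamma,r_i,a_{ij}$ and their first derivatives are bounded. So is every $s_{i,m}$, because $\|s_{i,m}\|<1/c_m$ in $\mathcal D$.

**Edges:** Apply Lemma 2.2 to (5), with $\omega_{ij}=\gamma^2a_{ij}\sigma(\|z_{ij}\|)$ and $b=r+s_1$. This gives
$$\|x\|\le\|r+s_1\|,\qquad\gamma\|\phi(z_{ij})\|\le\sqrt N\,\|r+s_1\|.\tag{10}$$
Hence $x$ is bounded, and each $z_{ij}$ stays in a compact subset of $\mathbb B$.

**First level:** Differentiating (5) gives $\dot s_1=H\dot x+\varrho$, where
$$\begin{aligned}
(H\xi)_i&=\xi_i+\gamma^2\sum_ja_{ij}\phi'(z_{ij})(\xi_i-\xi_j),\\
\varrho_i&=-\dot r_i+\sum_j\Big[\dot\gamma\,\phi(z_{ij})+\gamma\,\tfrac{d(\gamma a_{ij})}{dt}\,\phi'(z_{ij})(x_i-x_j)\Big].
\end{aligned}$$
By the previous step, $H$, $\varrho$ and $\delta_1$ are bounded. Since the weights are symmetric and $\phi'$ is even,
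$$\xi^TH\xi=\|\xi\|^2+\gamma^2\sum_{i<j}a_{ij}(\xi_i-\xi_j)^T\phi'(z_{ij})(\xi_i-\xi_j)\ge\|\xi\|^2.$$
Put $z=c_1s_1$, and let $y$ be the stack of the $\phi(c_1s_{i,1})$. Then
$$\dot z=-c_1^2Hy+\dot c_1s_1+c_1(H\delta_1+\varrho).\tag{11}$$
By Lemma 2.3, each $c_1s_{i,1}$ stays in a compact subset of $\mathbb B$. It follows in turn that $\nu_1$, $\dot x$, $\dot s_1$ and $\dot\nu_1$ are bounded.

**Higher levels:** Let $2\le m\le n_i$, and suppose that $x_i,\dots,x_i^{(m-1)}$ and $\dot\nu_{i,m-1}$ are bounded. Then $\Gamma_{i,m}$ and $\delta_{i,m}$ are bounded, and $\Gamma_{i,m}+\Gamma_{i,m}^T$ is uniformly positive definite. For $m<n_i$ this is immediate. For $m=n_i$ it follows from Assumption 3.1, because $(t,X_i)$ stays in a compact set.

By (9), the variable $z=c_ms_{i,m}$ satisfies
$$\dot z=-c_m^2\Gamma_{i,m}\phi(z)+\dot c_ms_{i,m}+c_m(\delta_{i,m}-\dot\nu_{i,m-1}).\tag{12}$$
Lemma 2.3 keeps $z$ in a compact subset of $\mathbb B$. Hence $\nu_{i,m}$, $x_i^{(m)}$, $\dot s_{i,m}$ and $\dot\nu_{i,m}$ are bounded, and the induction continues up to $m=n_i$.

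The state therefore has a bounded derivative, so it converges as $t\to T$. All arguments of $\phi$ stay in compact subsets of $\mathbb B$, so the limit point lies in $\mathcal D$. The solution can then be continued, which contradicts maximality. Thus $T=\infty$.

**Tracking error:** The edge terms cancel when (5) is summed over $i$. With $\bar x=\frac1N\sum_ix_i$, we obtain
$$\|\bar x-\bar r\|=\Big\|\frac1N\sum_is_{i,1}\Big\|<\gamma^{-3}.$$
Every edge satisfies $\|x_i-x_j\|<1/(\gamma a_{ij})$. Summing along shortest paths gives $\|x_i-x_k\|\le d/\gamma$ for all $i,k$. Hence $\|x_i-\bar x\|\le d/\gamma$, and (7) follows. ∎

**Remark 3.4.** Any rate can be imposed without knowing $N$. Given a continuous function $\psi>0$, choose $\gamma\ge\max\{1,t/\psi\}$ for $t\ge1$. On every fixed connected graph with unit weights, the error is then below $\psi(t)$ for all $t\ge N$.

Links may also appear and vanish abruptly at instants $0<t_1<t_2<\cdots$. To handle this, agent $i$ adds to (5) a stored offset $o_i$, initially zero. Initial links have weight one, and a lost link gets weight zero. While it lasts, a link created at $t_k$ is given the weight
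$$a_{ij}(t)=\min\Big\{1,\ \frac1{1+\gamma(t_k)\|x_i(t_k)-x_j(t_k)\|}+\gamma(t_k)(t-t_k)\Big\},$$
which both of its ends can compute. At each $t_k$, agent $i$ changes $o_i$ so that $s_{i,1}$ does not jump.

**Corollary 3.5.** *Let Assumption 3.1 hold, let the $r_i$ be locally Lipschitz, and let $\gamma\to\infty$. Suppose the graph switches among connected undirected graphs with a positive dwell time, which need not be known. Under the modified algorithm, all maximal solutions are global, and $\|x_i-\bar r\|<N^2/\gamma$ for all large $t$.*

*Proof.* The edge terms sum to zero before and after each switch, so $\sum_io_i=0$ at all times. A switch leaves every $s_{i,m}$ unchanged, and new links start with $z_{ij}\in\mathbb B$. The state thus remains in $\mathcal D$. Between switches, the proof of Theorem 3.3 applies with the reference inputs $r_i-o_i$, whose average is $\bar r$. This gives global existence and (7).

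A weight created at $t_k$ reaches one within time $1/\gamma(t_k)$. For large $k$, all links therefore have weight one just before $t_k$, and $\gamma\|x_i-x_j\|\le N-1$ at $t_k$ for all pairs $i,j$. New weights are then at least $1/N$, so $d\le N(N-1)$. The claim follows from (7). ∎

### B. Distributed Average Tracking over Weight-Balanced Directed Graphs

Nonlinear edge terms need not cancel on a directed graph. The second algorithm keeps (6) and replaces (5) by
$$s_{i,1}=x_i-r_i+\gamma^2\sum_{j=1}^Na_{ij}(x_i-x_j).\tag{13}$$

**Theorem 3.6.** *Let Assumptions 3.1 and 3.2 hold, and let the graph be weight-balanced at all times. Under (13) and (6), solutions exist for every initial state, and all maximal solutions are global. With $\tilde r=r-\mathbf 1\otimes\bar r$,*
$$\|x-\mathbf 1\otimes\bar r\|\le\frac{\sqrt N}{\gamma^3}+\frac{\|\tilde r\|}{1+\gamma^2\lambda_2},\qquad t>0.\tag{14}$$
*In particular, (4) holds on every fixed, strongly connected, weight-balanced graph if $\gamma\to\infty$ and $\|r_i-r_j\|=o(\gamma^2)$ for all $i,j$.*

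*Proof.* Now $s_1=Hx-r$ with $H=I+\gamma^2L$. Lemma 2.1 gives $\xi^TH\xi\ge\|\xi\|^2$. Hence $\|H^{-1}\|\le1$ and $\|x\|\le\|r+s_1\|$. This replaces the edge step in the proof of Theorem 3.3. The rest of the existence proof is unchanged, with $\varrho=\dot Hx-\dot r$.

Since $H$ is the identity on $\mathcal C$,
$$x-\mathbf 1\otimes\bar r=H^{-1}s_1+H^{-1}\tilde r.\tag{15}$$
The vector $\tilde r$ lies in the invariant subspace $\mathcal C^\perp$, on which $\|H^{-1}\|\le(1+\gamma^2\lambda_2)^{-1}$. Together with $\|s_1\|\le\sqrt N\gamma^{-3}$, this proves (14). ∎

### C. Convergence of the Velocities and the Control Inputs

The gains above diverge, and the virtual controls depend on neighbors of other orders. Small position errors alone therefore say nothing about the control effort. This subsection bounds that effort.

Fix an integer $q\ge1$ and a $C^1$ function $w(t)\ge1$ that describes the growth of the data. A function of time is *moderate* if it is $O(w^b)$ as $t\to\infty$ for some $b\ge0$. For $w\equiv1$, this means bounded for large $t$.

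Let $\mathcal M^j$ be the class of functions that are $C^j$ for large $t$ and have moderate derivatives of orders $0,\dots,j$. Put $\mathcal M^{-1}=\{0\}$. A matrix function $A$ is *coercive* if, for some $\epsilon>0$ and $b\ge0$, we have $\xi^TA\xi\ge\epsilon w^{-b}\|\xi\|^2$ for all $\xi$ and all large $t$.

**Assumption 3.7.**

1. The function $\dot w$ is moderate, $\dot\gamma/\gamma\in\mathcal M^q$, and $w^b/\gamma\to0$ for every $b\ge0$.
2. The functions $r_i$ and $a_{ij}$ belong to $\mathcal M^q$, and $1/\lambda_2$ is moderate.
3. If $n_i\le q$, then $f_i$ and $G_i$ are $C^{q-n_i}$. Along $(t,X(t))$, for every moderate $X$, their partial derivatives of orders $0,\dots,q-n_i$ are moderate and $G_i$ is coercive.

For $w\equiv1$ and time-invariant dynamics, item 3 is only a smoothness condition.

The input that would hold agent $i$ exactly on the average is
$$u_i^*=G_i(t,\bar X_i)^{-1}\big(\bar r^{(n_i)}-f_i(t,\bar X_i)\big),\qquad\bar X_i=(\bar r,\dots,\bar r^{(n_i-1)}).$$

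**Theorem 3.8.** *In the setting of Theorem 3.3 or Theorem 3.6, let Assumption 3.7 hold. Then along every maximal solution:*

1. *$u_i$ is moderate if $n_i\le q$;*
2. *$\gamma^2(x_i^{(j)}-\bar r^{(j)})$ is moderate for $0\le j<q$;*
3. *$\gamma^2(u_i-u_i^*)$ is moderate if $n_i<q$.*

*In particular, the differences in items 2 and 3 tend to zero.*

The following facts hold for $0\le j\le q$ and integers $\theta$, by the product rule and Assumption 3.7.

- The class $\mathcal M^j$ is closed under sums and products, and it contains $1/\gamma$.
- For $j\ge1$, a $C^1$ function $h$ lies in $\gamma^\theta\mathcal M^j$ if and only if $h\in\gamma^\theta\mathcal M^0$ and $\dot h\in\gamma^\theta\mathcal M^{j-1}$.
- A coercive $A\in\mathcal M^j$ has $A^{-1}\in\mathcal M^j$. It remains coercive when an element of $\gamma^{-1}\mathcal M^j$ is added.

**Lemma 3.1.** *Let item 1 of Assumption 3.7 hold, and let $\kappa\ge1$, $\theta$ and $0\le j\le q$ be integers. Suppose that for large $t$*
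$$\dot y=-\gamma^\kappa Ay+h_1+h_2,$$
*where $A\in\mathcal M^j$ is coercive, $h_1\in\gamma^{\theta+\kappa}\mathcal M^j$ and $h_2\in\gamma^\theta\mathcal M^{j-1}$. Then $y\in\gamma^\theta\mathcal M^j$.*

*Proof.* We use induction on $j$. Replacing $y$ by $\gamma^{-\theta}y$ adds $\theta\gamma^{-\kappa}(\dot\gamma/\gamma)I$ to $A$. For each $j$ it therefore suffices to treat $\theta=0$.

Let $j=0$, so that $h_2=0$. Choose $b$ and $K$ with $\xi^TA\xi\ge K^{-1}w^{-b}\|\xi\|^2$ and $\|h_1\|\le K\gamma^\kappa w^b$ for large $t$. Put $\eta=w^{-2b}y$. Since $\dot w/w=o(\gamma^\kappa w^{-b})$, for large $t$ we have
$$\eta^T\dot\eta\le-\gamma^\kappa w^{-b}\|\eta\|\Big(\frac{\|\eta\|}{2K}-K\Big).$$
Thus $\eta$ is bounded and $y$ is moderate.

Let $j\ge1$. Put $y_0=\gamma^{-\kappa}A^{-1}h_1\in\mathcal M^j$ and $\tilde y=y-y_0$. Then
$$\dot{\tilde y}=-\gamma^\kappa A\tilde y+(h_2-\dot y_0),\qquad h_2-\dot y_0\in\mathcal M^{j-1}.$$
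The case $j-1$ with $\theta=-\kappa$ gives $\tilde y\in\gamma^{-\kappa}\mathcal M^{j-1}$. The equation then gives $\dot{\tilde y}\in\mathcal M^{j-1}$. Hence $\tilde y$ and $y$ belong to $\mathcal M^j$. ∎

*Proof of Theorem 3.8.* All statements below concern large $t$. For both algorithms, $\|x\|\le\|r+s_1\|$, so $x\in\mathcal M^0$. For the first algorithm, (10) gives $\phi(z_{ij})\to0$. By (1), the variables (5) and (13) then coincide eventually. In both cases, therefore,
$$s_1=Hx-r,\qquad H=I+\gamma^2L.$$
On $\mathcal C$ we have $H=I$. On $\mathcal C^\perp$ we have $H=\gamma^2\tilde H$, where $\tilde H=L+\gamma^{-2}I\in\mathcal M^q$ is coercive.

Put $k_1=\gamma^8$, and $k_m=c_m^2$ for $m\ge2$. The exponents were chosen so that
$$k_m/c_{m+1}\ \text{ is a negative power of }\gamma\text{ for every }m\ge1.\tag{16}$$
We prove the following statement for $l=1,\dots,q$.

> $P(l)$: $x\in\mathcal M^l$, and $\nu_{i,m}=-c_m^2s_{i,m}\in\mathcal M^{l-m}$ for all $i$ and all $m\le\min\{l,n_i\}$.

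**First level:** The vector $\delta_1$ is moderate. Indeed, each of its blocks is either smaller than $1/c_2$ or equal to $f_i(t,x_i)$. In (11), with $\varrho=\dot Hx-\dot r$, the forcing term thus lies in $\gamma^5\mathcal M^0$. Lemma 2.3 with $\alpha=c_1^2=\gamma^6$ gives $c_1s_1\to0$. Hence eventually $\nu_1=-\gamma^6s_1$.

Let $R=\dot HH^{-1}$. It vanishes on $\mathcal C$ and belongs to $\mathcal M^{q-1}$. Using $x=H^{-1}(s_1+r)$, we obtain
$$\dot\nu_1=-\big(\gamma^6H-R-6\tfrac{\dot\gamma}{\gamma}I\big)\nu_1-\gamma^6H\delta_1+\gamma^6(\dot r-Rr).$$
Apply Lemma 3.1 on $\mathcal C$ with $\kappa=6$, and on $\mathcal C^\perp$ with $\kappa=8$. For $0\le j\le q-1$, this gives
$$\delta_1\in\mathcal M^j+k_1^{-1}\mathcal M^{j-1}\ \Longrightarrow\ \nu_1\in\mathcal M^j.\tag{17}$$
The case $j=0$, together with $\dot x=\nu_1+\delta_1$, proves $P(1)$.

Now let $2\le l\le q$ and assume $P(l-1)$. Write $m_i^*=\min\{l,n_i\}$. If $n_i\le l$, then $X_i\in\mathcal M^{l-n_i}$. Along the solution, $f_i$ and $G_i$ then lie in $\mathcal M^{l-n_i}$, and $G_i$ is coercive. If $n_i>l$, then $\|\delta_{i,l}\|<1/c_{l+1}$. In either case, $\Gamma_{i,m}\in\mathcal M^{l-m}$ is coercive for $m\le m_i^*$, and
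$$\delta_{i,m_i^*}\in\mathcal M^{l-m_i^*}.\tag{18}$$

**A rough estimate:** By $P(l-1)$, we have $s_1=Hx-r\in\gamma^2\mathcal M^{l-1}$. We also have $s_{i,m}=x_i^{(m-1)}-\nu_{i,m-1}\in\mathcal M^{l-m}$ for $2\le m\le\min\{l-1,n_i\}$. Therefore
$$\nu_{i,m}\in k_m\mathcal M^{l-m},\qquad1\le m\le\min\{l-1,n_i\}.\tag{19}$$

**Level $l$ becomes linear:** Suppose $n_i\ge l$. By (18) and (19), the forcing term in (12) for $m=l$ lies in $c_lk_{l-1}\mathcal M^0$. Coercivity allows $\alpha=\epsilon c_l^2w^{-b}$ in Lemma 2.3, and (16) gives $\beta\to0$. Hence $c_ls_{i,l}\to0$, and eventually $\nu_{i,l}=-c_l^2s_{i,l}$.

For every agent and $2\le m\le m_i^*$, equation (9) now reads
$$\dot\nu_{i,m}=-k_m\big(\Gamma_{i,m}-\dot k_mk_m^{-2}I\big)\nu_{i,m}+k_m(\dot\nu_{i,m-1}-\delta_{i,m}).$$
Let $Q_i(m)$ be the statement
$$\delta_{i,m}\in\mathcal M^{l-m}+k_m^{-1}\mathcal M^{l-m-1}.$$
For these $m$ and every integer $\theta\ge0$, Lemma 3.1 gives
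$$Q_i(m)\ \text{ and }\ \nu_{i,m-1}\in\gamma^\theta\mathcal M^{l-m+1}\ \Longrightarrow\ \nu_{i,m}\in\gamma^\theta\mathcal M^{l-m}.\tag{20}$$

**Downward pass:** The statement $Q_i(m_i^*)$ holds by (18). Suppose $Q_i(m)$ holds for some $2\le m\le m_i^*$. Then (19) and (20) give $\nu_{i,m}\in k_{m-1}\mathcal M^{l-m}$. By (16),
$$\delta_{i,m-1}=s_{i,m}=-\frac{\nu_{i,m}}{c_m^2}\in\frac{k_{m-1}}{c_m^2}\mathcal M^{l-m}\subset k_{m-1}^{-1}\mathcal M^{l-m}.$$
This proves $Q_i(m-1)$. Thus $Q_i(m)$ holds for all $1\le m\le m_i^*$.

**Upward pass:** Since $Q_i(1)$ holds for every agent, (17) gives $\nu_1\in\mathcal M^{l-1}$. Repeated use of (20) with $\theta=0$ gives $\nu_{i,m}\in\mathcal M^{l-m}$ for $m\le m_i^*$. By (8) and (18), $x_i^{(m_i^*)}\in\mathcal M^{l-m_i^*}$. Together with $x\in\mathcal M^{l-1}$, this yields $x\in\mathcal M^l$ and proves $P(l)$.

**Conclusion:** Item 1 is contained in $P(q)$. Moreover, $s_1=-\gamma^{-6}\nu_1\in\gamma^{-6}\mathcal M^{q-1}$, $H^{-1}\in\mathcal M^q$, and $H^{-1}\tilde r\in\gamma^{-2}\mathcal M^q$. By (15), $x-\mathbf 1\otimes\bar r\in\gamma^{-2}\mathcal M^{q-1}$, which gives item 2.

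For item 3, put $U_i(t,X,v)=G_i(t,X)^{-1}(v-f_i(t,X))$. Then $u_i=U_i(t,X_i,x_i^{(n_i)})$ and $u_i^*=U_i(t,\bar X_i,\bar r^{(n_i)})$. For each $t$, choose a point on the segment between these two arguments at which the derivative of $U_i$ in $(X,v)$ has the largest norm. This point is a moderate function of $t$, so that norm is moderate by Assumption 3.7. The mean value inequality and item 2 finish the proof. ∎

**Remark 3.9.** Consider the agents of [12] on a fixed connected graph, with $w\equiv1$ and $\gamma=e^t-1$. If the reference inputs are $C^2$ with $r_i,\dot r_i,\ddot r_i$ bounded, then all control inputs are bounded, and the position and velocity errors are $O(e^{-2t})$. If the third derivatives are also continuous and bounded, then $u_i-u_i^*=O(e^{-2t})$. None of these bounds enters the design.

**Remark 3.10.** Item 1 of Assumption 3.7 accommodates every growth rate. Let $g\ge1$ be continuous and nondecreasing, and let $\chi$ be a smooth probability density supported in $(0,1)$. Define
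$$\frac1{w(t)}=\int_0^1\frac{\chi(\tau)}{g(t+\tau)}\,d\tau,\qquad\gamma(t)=te^{w(t)}.$$
Then $w\ge g$, and all derivatives of $1/w$ are bounded. Hence all derivatives of $w$ are moderate, and item 1 holds for every $q$.

## IV. Example and Discussion

Consider six planar agents on any fixed connected undirected graph with unit weights. Two are single integrators, two are double integrators, and two obey $m_i\ddot x_i+\mu_i\dot x_i=u_i$ with unknown $m_i>0$ and $\mu_i$. Let $r_i(t)=it\,[\cos t,\ \sin t]^T$. These signals, their differences and all their derivatives are unbounded.

With $\gamma=e^t-1$, Theorem 3.3 puts every agent within $2.3\times10^{-4}$ of the average for all $t\ge10$, from any initial state. Theorem 3.8 with $w=1+t$ shows that the last two agents apply
$$u_i=m_i\ddot{\bar r}+\mu_i\dot{\bar r}+O(t^be^{-2t})$$
for some $b$. If $e^{t^2}\sin(e^{t^3})$ is added to a component of $r_1$, the same controller still meets the same position bound.

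The cancellation of the edge terms in (5) is what identifies the average, and the node-wise signum coupling in the first theorem of [12] lacks it. For two single integrators with constant $r_1\ne r_2$, that algorithm reads
$$\dot x_i=-\beta_i\,\mathrm{sgn}(x_i-x_j)-(x_i-r_i).$$
The quantity $S=\sum_i(x_i-r_i)/\beta_i$ satisfies $\dot S=-S$. Convergence to $\bar r$ would thus force $(r_2-r_1)(1/\beta_1-1/\beta_2)=0$, which fails for the unequal gains that the theorem permits. No result of [12] is used above.

For unrestricted reference inputs, connectivity cannot be weakened to joint connectivity. Suppose that on each of infinitely many disjoint intervals, tending to infinity, some nonempty proper group of agents has no link to the others. Consider any causal deterministic algorithm in which information passes only along links. During such an interval, the group cannot react to a smooth bump of height $2N$ added within that interval to a reference input outside the group. Either with the bump or without it, some agent has error at least one at the peak. Making this choice on each interval in turn gives smooth reference inputs for which (4) fails.

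The results assume exact measurements, unsaturated actuators and a common function $\gamma(t)$. For unrestricted reference inputs, the control inputs are bounded on finite intervals but may grow with time. Growing gains amplify noise, and the exponents in $c_m$ have not been optimized. If $\gamma$ is kept bounded, (7) and (14) remain valid and give a residual error. Tracking of completely unrestricted reference inputs on directed graphs is not settled here.

## V. Conclusions

Distributed average tracking was solved without communication for heterogeneous agents with unknown nonlinear dynamics of arbitrary orders. On undirected graphs, the reference inputs need only be locally Lipschitz, and the error obeys a bound chosen in advance. Boundedness of the reference inputs is therefore unnecessary, even with Euler–Lagrange agents in the team. A variant handles switching graphs, and a second algorithm handles weight-balanced directed graphs. For regular data, both memoryless algorithms recover the derivatives of the average and the ideal feedforward inputs.
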